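# The number of stable states in the dynamics of opinion expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of opinion expression of Gaisbauer, Olbrich and Banisch, two opinion groups learn from social feedback whether to speak or to stay silent. We determine how many fixed points the mean-field $Q$-learning dynamics of this model can have. Let $\gamma$ and $\delta$ be the groups' ratios of in-group to out-group weight. For all exploration rates and all costs, there are at most four attractors and nine fixed points if $\gamma\delta>1$, at most three and five if $9/25\le\gamma\delta\le1$, and at most four and seven if $\gamma\delta<9/25$. For every value of $\gamma\delta$, symmetric groups with a suitable positive cost attain these bounds. Two groups therefore never have more attractors than the four patterns of collective expression and silence. This fails for three groups. For $k=3,9,27,\dots$ opinions and a suitable negative cost, we construct networks with at least $2\cdot6^{(k-1)/2}$ attractors, against $2^k$ patterns. If several groups may share an opinion, growth rates arbitrarily close to $\sqrt6$ occur at every cost between 0 and 1.

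> "This system has generically nine solutions, four of which are stable solutions corresponding to relative maxima." [1]

## I. Introduction

According to the theory of the spiral of silence [2], the same private opinions can support different public opinion climates. Gaisbauer, Olbrich and Banisch [3] made this precise for two groups whose members either express their opinion or withhold it. Their silence game has at most four pure Nash equilibria. Their learning dynamics reduces to two differential equations, whose fixed points they followed through a series of bifurcation diagrams. Further diagrams and a tangency condition for bifurcations are given in [4, 5].

Such diagrams leave open how much more a complete exploration of the parameters could find. Learning agents speak with intermediate probabilities, so their stable states need not correspond to equilibria of the game. The fixed-point equations are transcendental, and no count of degrees bounds the number of their solutions.

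The same equations describe two-population Curie–Weiss models and two-neuron networks, where nine solutions with four stable ones is the familiar picture [1, 6]. Gallo and Contucci [7] argue from the monotone pieces of the two nullclines that at most five solutions are stable. Detailed analyses exist for symmetric groups or vanishing fields [8, 9]. The shape of the nullclines alone does not settle the count, because two increasing pieces can cross repeatedly. We know of no earlier proof of the bounds nine and four for all parameters.

We prove these bounds and refine them to an exact answer in terms of the product $\gamma\delta$ of the two structural parameters. The answer is not monotone. A fourth attractor is possible for $\gamma\delta>1$, impossible for $9/25\le\gamma\delta\le1$, and possible again below $9/25$. We then show that with more opinions, attractors can outnumber the patterns of expression and silence by an exponential factor.

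Several ingredients have precedents. Reducing a transcendental count to a polynomial one by differentiation is Khovanskii's method [10], and Beer [11] noted that the cusps of a two-neuron network are governed by a polynomial of degree six. Two identical groups form a mean-field metamagnet, for which the coupling ratio $3/5$ and the additional phases below it are known from Landau expansions and numerics [12]. Our contribution at this threshold is that it bounds the count globally, for unequal groups and unequal costs. Finally, a twelvefold degenerate phase appears in Mekata's mean-field study of the triangular antiferromagnet [13]. It corresponds to the first step of our construction for many opinions.

Section II describes the social structure, and section III the game and the learning dynamics. In section IV we prove the upper bounds. Section V contains the matching examples and the construction for many opinions. We discuss the results in section VI. An estimate on sign changes is carried out in the Appendix.

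## II. Social structure

There are $k$ groups $G_1,\dots,G_k$ of sizes $N_i\ge2$. Opinions are fixed, and except in section V D different groups hold different opinions. An edge between members of $G_i$ and $G_j$ has weight $q_{ij}=q_{ji}\in[0,1]$, with $q_{ii}>0$. A member of $G_i$ thus has total weight $d_{ij}=N_jq_{ij}$ towards another group $G_j$, and $d_{ii}=(N_i-1)q_{ii}$ towards her own. Put

$$f_{ij}=\frac{d_{ij}}{\sum_l d_{il}},\qquad \nu_i=N_i\sum_l d_{il}.$$

Then $\nu_if_{ij}=\nu_jf_{ji}$. For two groups we assume $q_{12}>0$. The structural parameters of [3] are

$$\gamma=\frac{f_{11}}{f_{12}},\qquad \delta=\frac{f_{22}}{f_{21}}.$$

For large groups, $\gamma\delta$ is close to $q_{11}q_{22}/q_{12}^2$. It therefore measures homophily regardless of which group is the majority.

Suppose that members of $G_j$ speak with probability $p_j$. The expected reward for speaking in $G_i$ is

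$$r_i(p)=f_{ii}p_i-\sum_{j\ne i}f_{ij}p_j-c_i, \tag{1}$$

and silence yields zero. As in [3], the costs $c_i$ may differ between groups and may be negative, which represents an urge to speak.

## III. The silence game and Q-learning

In a pure Nash equilibrium (NE), all members of a group act alike, because a silent member hears one more supporter than a speaking member does [3]. The pure NEs are hence the patterns $\sigma\in\{0,1\}^k$ with $r_i(\sigma)\ge0$ if $\sigma_i=1$ and $r_i(\sigma)\le0$ if $\sigma_i=0$. An NE is strict if all these inequalities are strict. For two groups we write the patterns as $(e,e)$, $(e,s)$, $(s,e)$ and $(s,s)$, for expression and silence. All four can be NEs only if $\gamma\ge1$ and $\delta\ge1$.

With the learning rate absorbed into the unit of time, the mean-field dynamics of [3], written for $k$ groups, is

$$\dot Q_i=r_i(p)-Q_i,\qquad p_i=\frac1{1+e^{-\beta Q_i}},\qquad \beta>0. \tag{2}$$

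By an *attractor* we mean an asymptotically stable fixed point of (2).

Let $x_i=2p_i-1$ and $\ell=\operatorname{artanh}$, so that $\ell(x_i)=\beta Q_i/2$. The fixed points are the solutions of

$$\ell(x_i)=(Jx)_i+h_i, \tag{3}$$

where

$$J_{ii}=\frac{\beta f_{ii}}4,\qquad J_{ij}=-\frac{\beta f_{ij}}4\quad(j\neq i),\qquad h_i=\sum_jJ_{ij}-\frac{\beta c_i}2 .$$

The dynamics has Hopfield's Lyapunov function [14],

$$V(x)=\sum_i\nu_i\Big[\int_0^{x_i}\ell(z)\,dz-h_ix_i-\tfrac12x_i(Jx)_i\Big],$$

since $\dot x_i=-(1-x_i^2)\,\partial_iV/\nu_i$. In particular, every attractor is a strict local minimum of $V$.

We call a fixed point *nondegenerate* if the Hessian of $V$ is invertible there. Such a point is an attractor exactly if the Hessian is positive definite. Equivalently, all eigenvalues of $\operatorname{diag}(1-x_i^2)J$, which are real, are smaller than 1.

The map $Q\mapsto Q-r(p(Q))$ is a bounded perturbation of the identity and so has degree one. For two groups with only nondegenerate fixed points, this gives

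$$\#\text{attractors}-\#\text{saddles}+\#\text{repellers}=1. \tag{4}$$

Close to best response, learning reproduces the game. This is a standard property of logit equilibria (cf. [15]), and we include the short argument.

**Proposition 1.** *If all pure NEs are strict, then for all large $\beta$ the attractors correspond one-to-one to the pure NEs. They are nondegenerate and converge to these NEs as $\beta\to\infty$.*

*Proof.* At an attractor, the diagonal of the Hessian is nonnegative, so $1-x_i^2\le4/(\beta f_{ii})$. As $\beta\to\infty$, attractors can therefore accumulate only at patterns $\sigma$. These are NEs, because $r_i(p)=Q_i$ has the sign of $p_i-1/2$. Conversely, for large $\beta$ the map $p\mapsto\big(1/(1+e^{-\beta r_i(p)})\big)_i$ sends a small fixed neighborhood of a strict NE into itself, with derivative tending to zero. It has exactly one fixed point there, which is a nondegenerate attractor. ∎

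## IV. Stability analysis for two groups

**Theorem 2.** *For two groups, any $\beta,\gamma,\delta>0$ and any real costs $c_1,c_2$, the dynamics (2) obeys the following bounds.*

| Structure | Attractors | Fixed points |
|---|---|---|
| $\gamma\delta>1$ | at most 4 | at most 9 |
| $9/25\le\gamma\delta\le1$ | at most 3 | at most 5 |
| $\gamma\delta<9/25$ | at most 4 | at most 7 |

The proof occupies this section. Along a nullcline, attractors alternate with saddles, so many attractors force the nullcline to cross the boundary of the stable region many times. We limit these crossings by comparing the slopes of the two curves, which do not depend on the costs.

### A. Reduction to one variable

Put $x=x_1$, $y=-x_2$, $a_i=\beta f_{ii}/4$, $b_1=\beta f_{12}/4$ and $b_2=\beta f_{21}/4$. Then $\gamma\delta=a_1a_2/(b_1b_2)$, and (3) reads

$$\ell(x)-a_1x-b_1y=h_1,\qquad \ell(y)-a_2y-b_2x=-h_2. \tag{5}$$

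The form of (5) is preserved if we exchange the groups, or if we reverse the signs of $x,y,h_1,h_2$ together. Define

$$X=\frac1{1-x^2}-a_1,\qquad Y=\frac1{1-y^2}-a_2,\qquad D=XY-b_1b_2 .$$

The Hessian of $V$ is a positive multiple of the matrix with diagonal entries $X/b_1$, $Y/b_2$ and off-diagonal entries $-1$. A nondegenerate fixed point is thus a saddle if $D<0$, an attractor if $D>0$ and $X,Y>0$, and a repeller if $D>0$ and $X,Y<0$.

The first equation of (5) says that

$$y=F(x):=\frac{\ell(x)-a_1x-h_1}{b_1}.$$

The fixed points are therefore the zeros of

$$g(x)=\ell(F(x))-a_2F(x)-b_2x+h_2,\qquad g'=D/b_1. \tag{6}$$

The domain $\{|F|<1\}$ consists of at most three intervals. On each of them $g$ is analytic, and $|g|\to\infty$ at the ends. Hence there are finitely many fixed points.

It suffices to prove the theorem when all of them are nondegenerate. Indeed, a small change of $h_2$ shifts $g$ by a constant. Zeros at which $g$ changes sign survive the shift. For one of its two directions, at least half of the remaining zeros split in two, so the number of zeros does not decrease. By Sard's theorem, we can choose the shift so that all zeros become simple. Near each strict local minimum of $V$ there is still a local minimum, so the number of attractors does not decrease either.

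After a further small change of $\beta$, we may also assume $a_1,a_2\ne1$. Neither change affects $\gamma\delta$.

### B. The boundary of stability

Wherever the slope $m=F'(x)=X/b_1$ is positive, put

$$A_1=a_1+b_1m=\frac1{1-x^2},\qquad A_2=a_2+\frac{b_2}m .$$

Then $D=b_1m\,[1/(1-y^2)-A_2]$, so a saddle requires $A_2>1$. Where $A_2>1$, we define

$$\eta(x)=\sqrt{1-1/A_2},\qquad Z(x)=F(x)+\eta(x),$$

and obtain

$$\operatorname{sign}D=\operatorname{sign}\big(|y|-\eta(x)\big). \tag{7}$$

For $x>0$, we can use $m$ as the variable. It ranges over the interval

$$I=\{m>0:\ A_1>1,\ A_2>1\},$$

and $x=\sqrt{1-1/A_1}$ increases with $m$. Differentiation gives

$$\frac{dZ}{dm}=\frac{b_1m}{2\sqrt{A_1^3(A_1-1)}}-\frac{b_2}{2m^2\sqrt{A_2^3(A_2-1)}} .$$

For $x>0$, the derivative $Z'(x)$ therefore has the sign of the polynomial

$$P(m)=b_1^2m^2(a_2m+b_2)^3\big((a_2-1)m+b_2\big)-b_2^2(a_1+b_1m)^3(a_1-1+b_1m). \tag{8}$$

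We say that $P$ *rises $n$ times* if there are points $m_1<\dots<m_{2n}$ in $I$ at which its signs are $-,+,\dots,-,+$. The following estimate is proved in the Appendix.

**Lemma 3.** *Let $b_1,b_2>0$ and $a_1,a_2\neq1$.*

*(a) $P$ does not rise three times.*

*(b) If $a_1,a_2>0$ and $a_1a_2\ge\frac9{25}b_1b_2$, then $P$ does not rise twice.*

### C. A monotone nullcline

Suppose that one of the $a_i$ is smaller than 1, say $a_1<1$. Then $X>0$ everywhere and $F$ is increasing. The domain of $g$ is a single interval, on which $g$ runs from $-\infty$ to $+\infty$. By (6), the fixed points alternate between attractors and saddles, beginning and ending with an attractor. Let there be $j$ saddles and $j+1$ attractors. We may assume $j\ge2$ and, after reversing signs if necessary, $F(0)\le0$.

The slope $m$ is even in $x$ and increases with $|x|$. Hence $T=\{x:A_2>1\}$ is an interval symmetric about 0, on which $\eta$ decreases with $|x|$. It contains all saddles, and so also the attractors between them.

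On $T$, the function $F-\eta$ is negative for $x\le0$ and increasing for $x\ge0$. By (7), it is negative at the last saddle. It is therefore negative everywhere to the left of that saddle. At an attractor between two saddles, (7) then forces $F<-\eta$, that is, $Z<0$. At every saddle, (7) gives $Z>0$.

By the mean value theorem, $Z'$ takes the signs $-,+$ in succession $j-1$ times. Since $Z'>0$ for $x\le0$, all of this happens at $x>0$. Thus $P$ rises $j-1$ times.

Lemma 3 now gives $j\le3$, and $j\le2$ if $\gamma\delta\ge9/25$. There are at most four attractors and seven fixed points, and at most three and five if $\gamma\delta\ge9/25$.

### D. Two folded nullclines

It remains to treat $a_1,a_2>1$. The region $\{X>0,\,Y>0\}$ contains all attractors. It consists of four rectangles in the corners of $(-1,1)^2$. Within each rectangle, the curve $y=F(x)$ is an increasing graph over a single interval, or is absent. By (6), there is a saddle on it between any two attractors of that rectangle.

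In the corner $x,y>0$, both $X$ and $Y$ increase along the graph, and so does $D$. This corner therefore holds at most one attractor. By symmetry, so does the corner $x,y<0$.

Suppose that the corner $x>0>y$ holds $j\ge1$ attractors. By (7), $Z<0$ at these attractors and $Z>0$ at the saddles between them. So $Z'$ takes the signs $+,-$ in succession $j-1$ times. In the present case $I=(0,\infty)$, and (8) shows that $P$ is negative near 0 and positive for large $m$. Hence $P$ rises $j$ times. Lemma 3 gives $j\le2$, and $j\le1$ if $\gamma\delta\ge9/25$. The same holds for the corner $x<0<y$.

If both of the last two corners contain a fixed point, the differences between these points satisfy $\Delta x>0>\Delta y$. Subtracting their equations (5) and using that $\ell$ increases, we find

$$a_1\Delta x>b_1|\Delta y|,\qquad a_2|\Delta y|>b_2\Delta x .$$

This requires $\gamma\delta>1$. In the three rows of the table, the number of attractors is consequently at most $1+1+1+1$, $1+1+1$ and $1+1+2$.

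Repellers lie in the set $\{X<0,\,Y<0,\,D>0\}$. This set is convex, because $\log(-X)+\log(-Y)$ is concave. Since $V$ is strictly concave on it, there is at most one repeller. The set is empty unless $b_1b_2<(a_1-1)(a_2-1)$, so there is no repeller for $\gamma\delta\le1$.

By (4), the total number of fixed points is $2(\#\text{attractors}+\#\text{repellers})-1$. This is at most 9, 5 and 7 in the three rows, which completes the proof of Theorem 2. ∎

## V. Structures with many stable states

**Theorem 4.** *For every $\gamma=\delta>0$, there are $\beta>0$ and a common cost $c>0$ at which both bounds of Theorem 2 are attained. For $\gamma=\delta<3/5$, they can be chosen so that the game has exactly three pure NEs, all strict, while the dynamics has four attractors.*

We prove this in subsections A and B. Put $\kappa=(1-\gamma)/(1+\gamma)$, so that $f_{11}=(1-\kappa)/2$. Write $\beta Q_1=-\omega+\theta$ and $\beta Q_2=-\omega-\theta$. The difference and the sum of the two fixed-point equations are

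$$\theta=\frac\beta2\,\frac{\sinh\theta}{\cosh\omega+\cosh\theta},\qquad
\beta\Big(c+\frac\kappa2\Big)=\omega+\frac{\kappa\beta}2\,\frac{\sinh\omega}{\cosh\omega+\cosh\theta}. \tag{9}$$

For $\kappa\ge0$ and $\theta=0$, the right-hand side of the second equation increases from $-\infty$ to $\infty$ with $\omega$. There is then exactly one symmetric fixed point. The others come in pairs $\pm\theta$.

### A. Strong and intermediate cohesion

For $\gamma>1$, take $0<c<f_{11}-f_{12}$. All four patterns are strict NEs, so Proposition 1 gives four attractors for large $\beta$. For large $\beta$, and whatever the state of the other group, $\dot Q_i$ has the signs $+,-,+,-$ at

$$Q_i=-2,\quad -c/2,\quad (f_{11}-f_{12}-c)/2,\quad 2 .$$

By the Poincaré–Miranda theorem, each of the nine rectangles bounded by these values contains a fixed point in its interior.

For $3/5\le\gamma\le1$, take $0<c<f_{11}$. The pure NEs are $(s,s)$, $(e,s)$ and $(s,e)$, and all are strict. For large $\beta$ there are three nondegenerate attractors, and the one near $(s,s)$ is the symmetric fixed point. By (4), these cannot be all the fixed points. A further one and its mirror image bring the total to five.

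### B. Weak cohesion

Let $0<\gamma<3/5$, that is, $1/4<\kappa<1$, and let $\beta>4$. For $\theta\ne0$, the first equation of (9) is equivalent to

$$\cosh\omega=C(\theta):=\frac\beta2\,\frac{\sinh\theta}\theta-\cosh\theta .$$

We have $C_0:=C(0)=\beta/2-1>1$, and $C(\theta)\to-\infty$ as $\theta\to\infty$. Let $\bar\theta$ be the first positive solution of $C=1$. On $[0,\bar\theta]$, take $\omega=\operatorname{arcosh}C(\theta)$. The second equation of (9) becomes

$$c=\hat c(\theta):=\frac1\beta\big(\omega+\kappa\rho\sinh\omega\big)-\frac\kappa2,\qquad \rho=\frac\theta{\sinh\theta}. \tag{10}$$

Note that $\hat c(\bar\theta)=-\kappa/2<\hat c(0)$. We will choose $\beta$ so that

$$\hat c\ \text{ initially decreases, and }\ \hat c(\theta_1)>\hat c(0)\ \text{ for some }\theta_1\in(0,\bar\theta). \tag{11}$$

With $z=\theta^2$, we have

$$\beta\sinh\omega\;\frac{d\hat c}{dz}=(1+\kappa\rho C)\frac{dC}{dz}+\kappa(C^2-1)\frac{d\rho}{dz}.$$

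Inserting $C=C_0+\frac{C_0-2}6z+\frac{C_0-4}{120}z^2+\dots$ and $\rho=1-\frac z6+\frac{7z^2}{360}+\dots$ yields

$$\beta\sinh\omega\;\frac{d\hat c}{dz}=\frac{(1-2\kappa)C_0-2+\kappa}6+\frac{3C_0-12+\kappa(13-2C_0)}{180}\,z+O(z^2). \tag{12}$$

If $1/4<\kappa<1/2$, the constant term vanishes at $C_0=(2-\kappa)/(1-2\kappa)>7/2$. There the numerator of the next term equals

$$\frac{2(2C_0-7)(C_0+1)}{2C_0-1}>0 .$$

So $\hat c(\theta_1)>\hat c(0)$ for some small $\theta_1$. Lowering $\beta$ slightly preserves this inequality and makes the constant term negative, which gives (11).

If $1/2\le\kappa<1$, the constant term is negative for every $\beta>4$. For fixed $\theta$ and $\beta\to\infty$,

$$\beta\big(\hat c(\theta)-\hat c(0)\big)\longrightarrow\log\frac{\sinh\theta}\theta-\kappa(\theta\coth\theta-1).$$

The limit is positive for large $\theta$, because $\kappa<1$. Hence (11) holds for all large $\beta$.

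By (11), every $c$ slightly below $\hat c(0)$ is attained by $\hat c$ at least three times in $(0,\bar\theta)$. Choose such a $c$ that is a regular value of $\hat c$. We obtain six asymmetric fixed points. They are nondegenerate, since $\sinh\omega\ne0$ and $\hat c'\ne0$ at each of them.

The symmetric fixed point is degenerate only if $\cosh\omega=C_0$. By (9), this would require $c+\kappa/2=\pm(\hat c(0)+\kappa/2)$, which our choice excludes. We thus have seven nondegenerate fixed points, and by Theorem 2 there are no others. None is a repeller, as $\gamma\delta<1$. By (4), four are attractors.

It remains to locate the cost. At $\theta=0$,

$$\hat c(0)=\frac{\omega-\kappa(1+e^{-\omega})}{2+2\cosh\omega}.$$

In both cases we may take $\cosh\omega>7/2$, so $\hat c(0)>0$. In the first case, $1+\cosh\omega\ge2\omega$ gives $\hat c(0)<1/4<f_{11}$. In the second, $\hat c(0)\to0$ as $\beta\to\infty$. We can therefore arrange $0<c<f_{11}$. The pure NEs are then $(s,s)$, $(e,s)$ and $(s,e)$, and all are strict. This proves Theorem 4. ∎

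As a numerical illustration, take $\gamma=\delta=1/4$ and $\beta=40$. Equation (10) gives $\hat c(0)\approx0.0755$, $\hat c(2)\approx0.0731$ and $\hat c(5)\approx0.0775$. Almost every cost between $0.074$ and $0.075$ then yields four attractors. Here $a_1=a_2=2$, so by section IV D two of them lie on the same pair of monotone pieces of the nullclines.

### C. More than two opinions

Theorem 2 might suggest that $k$ groups have at most $2^k$ attractors. This is false already for $k=3$, where twelve can occur.

**Theorem 5.** *For every $k=3^L$ with $L\ge1$, there are $k$ groups of equal size with distinct opinions, positive weights, a value of $\beta$ and a common cost $c\in(-1/2,0)$ such that (2) has at least $2\cdot6^{(k-1)/2}$ nondegenerate attractors. The game has exactly $2\cdot3^{(k-1)/2}$ pure NEs.*

The idea is that three strongly opposed groups can act as a single one. If one of them is loud and another is mute, their effects cancel and the third is free to respond to everything else. The roles can be assigned in six ways.

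*Proof.* Call a symmetric matrix $J$ *admissible* if its diagonal entries are 2, its other entries are negative, and $R=\sum_j|J_{ij}|$ is the same for all rows. Such a matrix arises in (3), with $h=0$, from

$$\beta=4R,\qquad f_{ij}=|J_{ij}|/R,\qquad c=2/R-1/2 .$$

These fractions are realized by groups of a common size $N$ with $q_{ij}=f_{ij}/N$ and $q_{ii}=f_{ii}/(N-1)$. For $R>4$, the cost lies in $(-1/2,0)$.

Given an admissible $k\times k$ matrix $J$, replace each group by a triple of groups. Define $J'$ to have diagonal entries 2, entries $-B$ between different members of one triple, and entries $J_{ij}$ between members of the triples $i\ne j$. For $B>0$, this matrix is admissible. We claim that for large $B$, each nondegenerate attractor $x^*$ of $J$ gives rise to $6^k$ nondegenerate attractors of $J'$.

Label the members of each triple as free, loud and mute, and write their states as

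$$y_i,\qquad 1-\xi_i/B,\qquad -1+\zeta_i/B .$$

For $(y,\xi,\zeta)$ in a small fixed neighborhood of $(x^*,0,0)$, the corresponding entries of $J'x$ are

$$(Jy)_i+\xi_i-\zeta_i+O(1/B),\qquad B(1-y_i)+O(1),\qquad -B(1+y_i)+O(1).$$

The error terms are affine functions whose coefficients have the indicated order, and $|y_i|$ is bounded away from 1. In these coordinates, the map $x\mapsto\tanh(J'x)$ therefore converges in $C^1$, as $B\to\infty$, to

$$(y,\xi,\zeta)\longmapsto\big(\tanh(Jy+\xi-\zeta),\,0,\,0\big).$$

Indeed, its last two components and their derivatives are $O(B^2e^{-\epsilon B})$ for some $\epsilon>0$.

The limit map fixes $(x^*,0,0)$. The eigenvalues of its derivative there are 0 and those of $\operatorname{diag}(1-x_i^{*2})J$, so all are smaller than 1. By the implicit function theorem, $J'$ has a nondegenerate attractor nearby for large $B$. Different labelings and different $x^*$ have different limits in $[-1,1]^{3k}$, because $|x_i^*|<1$. This proves the claim.

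The pure NEs of $J$ are the $x\in\{\pm1\}^k$ with $x_i(Jx)_i\ge0$ for all $i$. For $J'$ and large $B$, no triple can be unanimous in an NE. Each triple then has a sum $S_i=\pm1$. The condition for its dissenting member holds automatically, and the condition for the other two is $S_i(JS)_i\ge0$. So tripling multiplies the number of pure NEs by exactly $3^k$.

The $1\times1$ matrix $J=(2)$ has two nondegenerate attractors and two pure NEs. We triple it $L$ times and use $1+3+\dots+3^{L-1}=(3^L-1)/2$. ∎

### D. Positive costs

The urge to speak in Theorem 5 can be replaced by support from hard cores. For this we allow several groups to share an opinion. Between such groups, $f_{ij}$ enters (1) and $J$ with a plus sign.

**Corollary 6.** *Let $0<c<1$ and $0<\lambda<\sqrt6$. If groups may share opinions, there are arbitrarily large $k$ for which some network of $k$ groups with common cost $c$ has, for some $\beta$, at least $\lambda^k$ attractors.*

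*Proof.* Take a $K\times K$ matrix $J$ from Theorem 5. Its absolute row sum $R$ can be made as large as we like in the last tripling. Use $n$ copies of this system, with no edges between copies, and add one core group for each of the $K$ opinions. For $\beta>4R$, give each non-core group the fractions $f_{ij}=4|J_{ij}|/\beta$ within its copy. Direct its remaining fraction $1-4R/\beta$ to the core of its opinion.

Suppose first that each core listens only to itself. If $R$ is large, Proposition 1 gives it a nondegenerate attractor $p_0(\beta)$ for all $\beta\ge4R$. This attractor is continuous in $\beta$ and tends to 1. With the cores in this state, each copy satisfies (3) with matrix $J$ and

$$2h_i=8-2R+(\beta-4R)\,p_0(\beta)-\beta c .$$

This expression is negative at $\beta=4R$ and tends to $+\infty$ with $\beta$. Choose $\beta$ so that it vanishes. The linearization of the whole system is block triangular, so there are at least $(2\cdot6^{(K-1)/2})^n$ linearly stable fixed points.

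Undirected networks approximate this system arbitrarily well. Give each core $M$ members and internal weight 1, and give its edges to the other groups weights of order $1/M$ that realize the fractions above. As $M\to\infty$, the outward fractions of the cores tend to zero, so the attractors persist for large $M$.

There are $k=(n+1)K$ groups. The $k$-th root of $(2\cdot6^{(K-1)/2})^n$ tends to $\sqrt6$ as $K,n\to\infty$. ∎

## VI. Discussion and outlook

*The reach of the two-group model.* Theorems 2 and 4 fix the largest number of stable opinion climates that any extension of the bifurcation diagrams in [3] can find. For $\gamma\delta<1$, the game has at most three pure equilibria. Learning respects this limit down to $\gamma\delta=9/25$ and can exceed it at every smaller value. For symmetric groups, both coefficients in (12) vanish at $\gamma=\delta=3/5$ and $\beta=9$, where $\hat c(0)\approx0.18$. The threshold is thus met close to the values $\beta=10$ and $c=0.1$ used in [3].

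*Exploration rate.* In the diagram over $\beta$ in [3], stable states are added as agents approach best response. This is not a general rule. In the examples of section V B, there are four attractors at a finite $\beta$. By Proposition 1, the same network with the same cost has only three for all large $\beta$.

*Other two-population models.* The bounds of nine fixed points and four local minima did not use the signs of $a_1$ and $a_2$. For these bounds, Lemma 3(b) is needed only when $a_1,a_2>1$. They therefore hold for every system (5) with $b_1b_2>0$, since the common sign of the $b_i$ can be reversed by $y\mapsto-y$. This includes the two-population Curie–Weiss model of [1, 7] with any nonzero cross-coupling and arbitrary group sizes, internal couplings and fields.

*Limits and outlook.* Our results concern the mean-field dynamics (2), not the stochastic process at a finite learning rate. Theorem 4 shows that the bounds are exact for each value of $\gamma\delta$, but a particular pair with $\gamma\ne\delta$ may allow fewer states. For more than two groups we have only lower bounds. We do not know whether twelve is the maximum for three opinions, or whether $\sqrt6$ is the best growth rate. It also remains open whether $k$ groups with distinct opinions and nonnegative costs can have more than $2^k$ attractors.

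## Appendix: Sign changes of $P$

*Proof of Lemma 3(a).* Suppose that $P$ rises three times. It then has five distinct roots in $(m_1,m_6)$.

If $a_1<1$, the left endpoint of $I$ is positive and has $A_1=1<A_2$. There $P>0$, which gives a further root to the left of $m_1$. If $a_2<1$, the right endpoint of $I$ is finite and has $A_2=1<A_1$. There $P<0$, which gives a further root to the right of $m_6$. So $P$ has at least $5+\#\{i:a_i<1\}$ positive roots.

On the other hand, $P$ is a nonzero polynomial of degree at most six. The first term of (8) is divisible by $m^2$, and the second has degree four. If $a_1>1$, the coefficients of $m^0$ and $m^1$ are therefore both negative. If $a_2>1$, those of $m^5$ and $m^6$ are both positive. By Descartes' rule of signs, $P$ has at most $6-\#\{i:a_i>1\}$ positive roots.

Since neither $a_i$ equals 1, the two counts give $7\le6$, a contradiction. ∎

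*Proof of Lemma 3(b).* On $I$, the polynomial $P$ has the sign of

$$\Lambda(t)=\log\frac{b_1^2m^6A_2^3(A_2-1)}{b_2^2A_1^3(A_1-1)},\qquad t=\log m .$$

For $i=1,2$, put

$$u_i=\frac{A_i-a_i}{A_i}\in(0,1),\qquad w_i=\frac{A_i-a_i}{A_i-1}>0,$$

and let $\bar u$ and $\bar w$ be the means of the two pairs. Since $dA_1/dt=A_1-a_1$ and $dA_2/dt=-(A_2-a_2)$,

$$W:=\frac{d\Lambda}{dt}=6-6\bar u-2\bar w .$$

Each of the four functions $u_i,w_i$ satisfies $dz/dt=\pm z(1-z)$. Its second derivative is hence $\varphi(z)=z(1-z)(1-2z)$, and

$$-W''=3\big[\varphi(u_1)+\varphi(u_2)\big]+\varphi(w_1)+\varphi(w_2).$$

We show that $W''\le0$ wherever $W\le0$. Because $\varphi$ is cubic, any two numbers with mean $\bar z\ge1/2$ satisfy

$$\varphi(z_1)+\varphi(z_2)=2\varphi(\bar z)+\tfrac32(2\bar z-1)(z_1-z_2)^2\ \ge\ 2\varphi(\bar z). \tag{A1}$$

Moreover, $\varphi$ decreases on $[1/2,5/8]$, increases on $[1,\infty)$, and is at least $-1/4$ on $[0,1]$. Assume now that $W\le0$, that is, $\bar w\ge3-3\bar u$.

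If $\bar u<1/2$, then $\bar w>3/2$, and (A1) gives

$$-W''\ge-\tfrac32+2\varphi(\tfrac32)=\tfrac32>0 .$$

If $\bar u\ge1/2$, put $v=(u_1-u_2)/2$. The hypothesis gives

$$\frac{25}9\ \ge\ \frac{b_1b_2}{a_1a_2}=\frac{u_1u_2}{(1-u_1)(1-u_2)}=\frac{\bar u^2-v^2}{(1-\bar u)^2-v^2}\ \ge\ \frac{\bar u^2}{(1-\bar u)^2}.$$

Thus $\bar u\le5/8$ and $\bar w\ge9/8$. Applying (A1) to both pairs, we obtain

$$-W''\ \ge\ 6\varphi(\tfrac58)+2\varphi(\tfrac98)=-\frac{90}{256}+\frac{90}{256}=0 .$$

Finally, suppose that $P$ rises twice. By the mean value theorem, $W$ takes the signs $+,-,+$ in this order. There is then an interval at whose ends $W$ vanishes and inside which $W<0$. We have just shown that $W$ is concave on this interval, so $W\ge0$ on it. This is a contradiction. ∎
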